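# A Short Proof of Optimal In-Context Learning of AR(1) Processes under Heterogeneous Second-Order Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transformer can forecast an autoregressive sequence by estimating its coefficient from the prompt. The main theorem of Tseran and Imaizumi (2026) says that a fixed linear attention head, followed by an MLP whose outer layer is trained by gradient descent, learns the least-squares forecast for Gaussian AR(1) prompts. We give a short, self-contained proof. The forecast is a quotient $cx/v$ of three attention outputs, and on a large cone this quotient equals an explicit integral of the activation over a box of weights. This identity replaces both the Taylor expansion and the Hermite expansion of the original argument. We obtain the stated risk bound with a smaller width, an explicit prompt length, and no exceptional set of prompts.

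## 1 Introduction

In-context learning (ICL) is the ability of a trained model to solve a task specified only by its input. Autoregressive (AR) data give a simple instance. A prompt $(x_1,\dots,x_N)$ obeys $x_{i+1}=\alpha x_i+\xi_{i+1}$, and the model must forecast $x_{N+1}$. Since $\alpha$ is redrawn for each prompt, the variance of the data changes from one prompt to the next. The ordinary least squares (OLS) forecast adapts to this change by dividing an empirical covariance by an empirical variance.

Tseran and Imaizumi (2026, Theorems 4.1 and C.1) state that a two-layer transformer learns this forecast. Their argument replaces the division by a Taylor polynomial, represents the polynomial through multivariate Hermite expansions, and compares the minimizers of several optimization problems. It also uses hypercontractivity, an external variance bound for OLS, and an asymptotic independence lemma. We know of no other proof, and we show that none of these steps is needed.

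**Contributions**

- We represent the OLS forecast by one elementary integral of the activation (Lemma 4.5). Sampling the integral gives the width bound (Lemma 4.6).
- We bound the risk of OLS directly, by Gaussian integration by parts and Hölder's inequality (Lemma 4.4).
- We deduce the theorem, including uniqueness and convergence, by orthogonal projection (Theorem 4.1). Remark 4.2 compares the two statements and explains three points where the original wording needs care.

## 2 Related work

**ICL of AR processes** Sander et al. (2024) and Zheng et al. (2024) treat noiseless sequences. For noisy linear systems, Cole et al. (2025) construct transformers of logarithmic depth whose error is comparable to that of least squares. Akyürek et al. (2023) and Hagiwara (2026) implement division by layer normalization, which the present architecture lacks. The model, the attention weights and the theorem considered here are due to Tseran and Imaizumi (2026), whose approximation argument follows Andoni et al. (2014).

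**Integral representations of networks** Approximating a function by sampling an integral over neurons is a standard method (Barron, 1993; Rahimi and Recht, 2008). It is also known that integrating a ReLU over its bias produces polynomials; see Yehudai and Shamir (2019, Appendix F), Damian et al. (2022, Lemma 9) and Lee (2026). Lemma 4.5 is the quadratic case of that idea, combined with the usual identification of a bias with an extra input coordinate (Bach, 2017). Our observation is that letting the empirical variance be this coordinate supplies exactly the division that OLS requires.

**Prediction error of OLS** The asymptotic risk of the OLS forecast, and the role of inverse moments in bounding it, are classical (Fuller and Hasza, 1981; Ing and Wei, 2005). The original proof uses a bound of González and Rojas (2020). We prove what we need from the Gaussian identity $\mathbb E[gF(g)]=\mathbb E[F'(g)]$ (Stein, 1981). Our uniqueness proof is the familiar argument that neurons with different kinks are linearly independent (see He et al., 2020).

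## 3 Preliminaries

**Notation** We write $m=N-1$ and $t_+=\max(t,0)$. The symbols $g,g_1,g_2,\dots$ denote independent standard Gaussians. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_q$ is the $L^q$ norm over the data, including $\alpha$, with the network weights held fixed.

### 3.1 Autoregressive process

Fix $\nu\in(0,1)$ and draw $\alpha\sim\mathcal U(-1+\nu,1-\nu)$. Put $s^2=1/(1-\alpha^2)$, so that $1\le s^2\le1/\nu$. Given $\alpha$, let $x_1\sim\mathcal N(0,s^2)$ and
$$x_{i+1}=\alpha x_i+\xi_{i+1},$$
with independent standard Gaussian noise. Then $\mathbb E[x_ix_j\mid\alpha]=s^2\alpha^{|i-j|}$. Define
$$v_N=\frac1m\sum_{i=1}^m x_i^2,\qquad c_N=\frac1m\sum_{i=1}^m x_ix_{i+1},\qquad \mathbf u_N=(v_N,c_N,x_N,0)^\top.$$
The *optimal estimator* in the theorem is the OLS estimator $\hat\alpha_N=c_N/v_N$. Its forecast is $\hat\alpha_Nx_N=\varphi(\mathbf u_N)$, where $\varphi(v,c,x,0)=cx/v$.

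### 3.2 Model design

The embedding and the attention head are
$$E_N=\begin{pmatrix}x_1&\cdots&x_{N-1}&1\\x_2&\cdots&x_N&0\\0&\cdots&0&x_N\\0&\cdots&0&1\end{pmatrix},\qquad f_{\rm att}(E_N)=W_O^\top W_VE_NE_N^\top W_K^\top W_Q\,\mathbf e,$$
where $\mathbf e$ is the last column of $E_N$. The attention output is passed to
$$f_{\rm MLP}(\mathbf u;\boldsymbol\gamma,\boldsymbol\beta)=\frac1M\sum_{i=1}^M\gamma_i\,\sigma(\boldsymbol\beta_i^\top\mathbf u).$$
The activation is nonlinear and positively homogeneous of degree one, as ReLU and leaky ReLU are. Equivalently,
$$\sigma(t)=at+b|t|,\qquad b\ne0.$$
Its Lipschitz constant is $L=|a|+|b|$. As in the original setting, $\mathbb E\sigma(g)^2\le1$ and $\mathbb E\sigma(g)^4\le C_\sigma$.

### 3.3 Training setup

The inner weights $\boldsymbol\beta_i\sim\mathcal N(0,I_4)$ are drawn independently and frozen. From an arbitrary starting point, the outer weights follow $\boldsymbol\gamma\leftarrow\boldsymbol\gamma-\lambda\nabla\mathcal L(\boldsymbol\gamma)$, where
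$$\mathcal L(\boldsymbol\gamma)=\tfrac12\big\|x_{N+1}-f_{\rm MLP}(f_{\rm att}(E_N);\boldsymbol\gamma,\boldsymbol\beta)\big\|_2^2.$$
Let $C_{\mathbf u}$ be any constant with $\mathbb E\|\mathbf u_N\|^2\le C_{\mathbf u}$. Both $\mathbb Ev_N^2$ and $\mathbb Ec_N^2$ are at most $\mathbb Ex_1^4\le3/\nu^2$, so $C_{\mathbf u}=7/\nu^2$ works for every $N$.

### 3.4 Challenges of the problem

The variance $v_N$ concentrates near $s^2$, which depends on the prompt, so there is no single natural center for a Taylor expansion of $1/v_N$. The odd Hermite coefficients of $\sigma$ vanish from order three onward, which obstructs a term-by-term Hermite inversion. Finally, $\hat\alpha_N$ and $x_N$ are dependent for finite $N$. The proof below uses neither expansion and does not require independence.

## 4 Convergence to the optimal estimator

**Theorem 4.1** (Learning the optimal estimator)**.** *There are a fixed attention head $f^*_{\rm att}$ and a constant $C$, depending only on $\nu$, with the following property. Set $C_M=240L^2C_{\mathbf u}/b^2$, and let*
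$$\varepsilon>0,\qquad p\ge1,\qquad N\ge1+480/\nu,\qquad M\ge3^{p/2}C_M/\varepsilon^2.$$

1. *For almost every $\boldsymbol\beta$, the loss has a unique minimizer $\boldsymbol\gamma^*$.*
2. *The output $f^*=f_{\rm MLP}(f^*_{\rm att}(E_N);\boldsymbol\gamma^*,\boldsymbol\beta)$ satisfies*
$$\mathbb E_{\alpha,x,\boldsymbol\beta}|x_{N+1}-f^*|^2\le\left(\Big(\frac{12}{N-1}+1\Big)^{1/2}+C\Big(\frac12\Big)^{p+2}+2\varepsilon\right)^2,\tag{1}$$
$$\mathbb E_{\alpha,x,\boldsymbol\beta}|f^*-\hat\alpha_Nx_N|^2\le\frac{12}{N-1}+\left(C\Big(\frac12\Big)^{p+2}+2\varepsilon\right)^2.\tag{2}$$
3. *There is an event $A$, determined by $\boldsymbol\beta$, with $\mathbb P(A)\ge1-\min\{1/2,\,C_\sigma/M\}$, on which gradient descent converges geometrically to $\boldsymbol\gamma^*$ for every initialization and every $0<\lambda<M/C_{\mathbf u}$. Bounds (1) and (2) also hold conditionally on $A$.*

*Remark 4.2* (Interpretation of Theorem 4.1). The original theorem has $N-6$ in place of $N-1$ in (1), an additional factor $\binom{p+4}{p}^{1/2}$ in the width, and unspecified lower bounds on $N$ and $p$. It allows a failure probability $C_1+C_2/(N-1)$. Here one can take $C_1=\min\{1/2,C_\sigma/M\}$ and $C_2=0$. Bound (2) quantifies its assertion that the network approximates OLS.

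Three points of the original wording need care.

- Its full version assumes $\|\mathbf u_N\|^2\le C_{\mathbf u}$ for every prompt, which Gaussian data cannot satisfy. We use only the weaker bound in expectation.
- The requirement that the MLP be nonlinear, $b\ne0$, is essential, although the listed conditions on $\sigma$ do not enforce it.
- The probability qualifier must cover convergence. For any fixed step size, gradient descent is unstable on a set of inner weights of positive probability.

Appendix E verifies the last two points. It also supplies the auxiliary polynomial mentioned in the original Theorem C.1, which plays no role in our proof.

**Proof outline** Step 1 shows that attention computes $\mathbf u_N$ and that $\varphi(\mathbf u_N)$ predicts well. Step 2 finds outer weights that approximate $\varphi$. Step 3 shows that training finds the best outer weights, which must predict at least as well. Appendix A combines the steps.

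### Step 1. The attention head and the risk of OLS

**Lemma 4.3** (Attention computes the statistics; Tseran and Imaizumi, 2026)**.** *There is an attention head with $f^*_{\rm att}(E_N)=\mathbf u_N$ for every prompt.*

**Lemma 4.4** (Inverse moments and risk)**.** *If $m\ge480/\nu$, then*
$$\|s^2/v_N\|_q\le\frac1{1-q/120}\quad(1\le q<120),\qquad\quad\|\varphi(\mathbf u_N)-\alpha x_N\|_2^2\le\frac{12}m.$$

Both lemmas are proved in Appendix B.

### Step 2. The quotient as an integral over a box

For $0<r\le1$, let $B_r=[-1,1]\times[-r,r]^2$. For $\mathbf u=(v,c,x,0)^\top$ with $v>0$, define
$$\varphi_r(\mathbf u)=\frac9{8br^6}\int_{B_r}yz\,\sigma(tv+yc+zx)\,dt\,dy\,dz.\tag{3}$$

**Lemma 4.5** (Box identity)**.** *If $r(|c|+|x|)\le v$, then $\varphi_r(\mathbf u)=cx/v$. Moreover, for $m\ge480/\nu$,*
$$\|\varphi_r(\mathbf u_N)-\varphi(\mathbf u_N)\|_2\le Kr^8,$$
*where $K$ depends only on $\nu$.*

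**Lemma 4.6** (Sampling the box)**.** *There are outer weights $\tilde{\boldsymbol\gamma}=\tilde{\boldsymbol\gamma}(\boldsymbol\beta)$ such that*
$$\mathbb E_{\boldsymbol\beta}\big\|f_{\rm MLP}(\mathbf u_N;\tilde{\boldsymbol\gamma},\boldsymbol\beta)-\varphi_r(\mathbf u_N)\big\|_2^2\le\frac{C_M}{Mr^6}.$$

The proofs are in Appendix C.

### Step 3. Uniqueness and convergence

**Lemma 4.7** (Training the outer layer)**.** *With the attention head of Lemma 4.3, the loss almost surely has a unique minimizer $\boldsymbol\gamma^*$. The event*
$$A=\Big\{\frac1M\sum_{i=1}^M\|\sigma(\boldsymbol\beta_i^\top\mathbf u_N)\|_2^2\le2C_{\mathbf u}\Big\}$$
*has probability at least $1-\min\{1/2,C_\sigma/M\}$. After a null set is removed from $A$, gradient descent converges geometrically to $\boldsymbol\gamma^*$ on $A$, for every initialization and every $0<\lambda<M/C_{\mathbf u}$.*

The proof is in Appendix D.

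## 5 Discussion

Identity (3) explains how the MLP divides. Integrating over the weight attached to the variance turns the kink of $\sigma$ into $(yc+zx)^2/v$, and the factor $yz$ extracts the cross term $cx/v$. The parameter $p$ serves only to choose the size of the box. Taking $r=M^{-1/22}$ in Appendix A removes it and gives
$$\mathbb E|f^*-\hat\alpha_Nx_N|^2\le\frac{12}{N-1}+O(M^{-8/11}),$$
uniformly in $N\ge1+480/\nu$.

### 5.1 Limitations

Like the original theorem, ours concerns scalar Gaussian data, the population loss, and frozen attention and inner weights. We have not optimized the constants or the exponent of $M$. The box identity uses a scalar denominator, so the matrix inverse needed for vector processes would require a further idea.

# Appendix

Appendix A derives the theorem from the lemmas, and Appendices B–D prove the lemmas. Appendix E supports Remark 4.2 and is not part of the proof.

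## A Proof of the main statement

*Proof of Theorem 4.1.* Use the attention head of Lemma 4.3. Lemma 4.7 gives uniqueness and convergence, so only (1) and (2) remain.

Fix $\boldsymbol\beta$ and let $\Pi$ be the orthogonal projection in $L^2$ onto the span of the features $\sigma(\boldsymbol\beta_i^\top\mathbf u_N)$. Write $\varphi=\varphi(\mathbf u_N)$ and $\eta(\boldsymbol\beta)=\|\varphi-\Pi\varphi\|_2$. The noise $\xi_{N+1}$ is centered and independent of $\alpha$ and the prompt. Hence $f^*=\Pi x_{N+1}=\Pi(\alpha x_N)$, and Lemma 4.4 gives $\|x_{N+1}-\varphi\|_2^2\le1+12/m$. Therefore
$$\|x_{N+1}-f^*\|_2\le\|x_{N+1}-\Pi\varphi\|_2\le(1+12/m)^{1/2}+\eta,\tag{4}$$
$$\|f^*-\varphi\|_2^2=\|\Pi(\alpha x_N-\varphi)\|_2^2+\eta^2\le12/m+\eta^2.\tag{5}$$

Choose $r=3^{-p/12}$. Then $r^8=9^{-p/3}\le2^{-p}$ and $C_M/(Mr^6)\le\varepsilon^2$. The network of Lemma 4.6 lies in the range of $\Pi$, so Lemmas 4.5 and 4.6 give
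$$\eta\le K2^{-p}+\Delta(\boldsymbol\beta),\qquad\mathbb E\Delta^2\le\varepsilon^2,$$
where $\Delta$ is the $L^2$ error in Lemma 4.6. Since $\mathbb P(A)\ge1/2$, we also have $\mathbb E[\Delta^2\mid A]\le2\varepsilon^2$.

Set $C=4K$. With or without conditioning on $A$, the root mean square of $\eta$ is at most $C2^{-(p+2)}+2\varepsilon$. Taking the root mean square of (4) over $\boldsymbol\beta$ gives (1), and taking the mean of (5) gives (2). ∎

## B Proofs for the attention head and the risk of OLS

*Proof of Lemma 4.3.* Take $W_K^\top W_Q=\operatorname{diag}(1,0,0,0)$. Then
$$E_NE_N^\top W_K^\top W_Q\,\mathbf e=(mv_N+1,\ mc_N,\ x_N,\ 1)^\top.$$
Let $W_O^\top W_V$ be the linear map $\mathbf z\mapsto((z_1-z_4)/m,\ z_2/m,\ z_3,\ 0)^\top$. ∎

*Proof of Lemma 4.4.* It suffices to prove both bounds conditionally on $\alpha$, so fix $\alpha$.

**Part I. Inverse moments.** The covariance matrix of $(x_1,\dots,x_m)/(s\sqrt m)$ has entries $\alpha^{|i-j|}/m$. Its trace is $1$. Its absolute row sums, and hence its eigenvalues $\mu_j$, are at most $2/(\nu m)\le1/240$. Diagonalizing gives
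$$v_N/s^2=\sum_j\mu_jg_j^2,\qquad\sum_j\mu_j=1,\qquad0\le\mu_j\le\tfrac1{240}.$$
Let $W=\delta+\sum_j\mu_jg_j^2$ with $\delta>0$. Gaussian integration by parts in each $g_j$ yields
$$\mathbb EW^{1-q}\ge\sum_j\mu_j\,\mathbb E[g_j^2W^{-q}]=\mathbb EW^{-q}-2q\,\mathbb E\Big[W^{-q-1}\sum_j\mu_j^2g_j^2\Big]\ge\Big(1-\frac q{120}\Big)\mathbb EW^{-q}.$$
By Jensen's inequality, the left side is at most $\|1/W\|_q^{q-1}$. Thus $\|1/W\|_q\le(1-q/120)^{-1}$. Let $\delta\downarrow0$ and apply monotone convergence.

**Part II. Risk.** Put $S=\sum_{i=1}^mx_i\xi_{i+1}$, so that $\hat\alpha_N-\alpha=S/(mv_N)$. The summands are martingale differences, so $\mathbb ES=0$ and $\mathbb ES^2=ms^2$. As a Gaussian quadratic form of mean zero, $S$ can be written as $\sum_j\kappa_j(g_j^2-1)$. Since $\mathbb E(g^2-1)^2=2$ and $\mathbb E(g^2-1)^4=60$,
$$\mathbb ES^4=60\sum_j\kappa_j^4+12\sum_{j\ne k}\kappa_j^2\kappa_k^2\le60\Big(\sum_j\kappa_j^2\Big)^2=15(\mathbb ES^2)^2.$$
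Now apply Hölder's inequality with $\frac12=\frac14+\frac16+\frac1{12}$, using $\mathbb Eg^6=15$ and Part I:
$$m\,\|(\hat\alpha_N-\alpha)x_N\|_2^2\le\Big\|\frac S{s\sqrt m}\Big\|_4^2\,\Big\|\frac{x_N}s\Big\|_6^2\,\Big\|\frac{s^2}{v_N}\Big\|_{12}^2\le15^{1/2}\cdot15^{1/3}\cdot\Big(\frac{10}9\Big)^2<12.$$
The last step uses $15^{5/6}<9.6$. ∎

## C Proofs for the representation of the quotient

*Proof of Lemma 4.5.* For real $\ell$, the integral $\int_{-1}^1|tv+\ell|\,dt$ equals $v+\ell^2/v$ if $|\ell|\le v$, and $2|\ell|$ otherwise. Hence
$$\int_{-1}^1\sigma(tv+\ell)\,dt=2a\ell+bv+\frac bv\Big(\ell^2-(|\ell|-v)_+^2\Big).$$
Substitute $\ell=yc+zx$, multiply by $yz$, and integrate over $[-r,r]^2$. The first two terms vanish by symmetry, and
$$\iint yz\,\ell^2\,dy\,dz=2cx\Big(\frac{2r^3}3\Big)^2=\frac{8r^6}9\,cx.$$
Consequently,
$$\varphi_r(\mathbf u)=\frac{cx}v-\frac9{8r^6v}\iint yz\,(|\ell|-v)_+^2\,dy\,dz.$$
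Put $\rho=|c|+|x|$, so that $|\ell|\le r\rho$. The last integral vanishes when $r\rho\le v$, which proves the identity. In general, $\iint|yz|\,dy\,dz=r^4$ gives
$$|\varphi_r(\mathbf u)-\varphi(\mathbf u)|\le\frac{9\rho^2}{8v}\,\mathbf 1\{r\rho>v\}\le\frac98\,r^8\,\frac{\rho^{10}}{v^9}.$$

At $\mathbf u=\mathbf u_N$, Cauchy–Schwarz bounds the $L^2$ norm of the right side by $\frac98r^8\|\rho\|_{40}^{10}\|1/v_N\|_{36}^9$. Lemma 4.4 and $s\ge1$ give $\|1/v_N\|_{36}\le10/7$. By stationarity and $s^2\le1/\nu$,
$$\|\rho\|_{40}\le\|x_1\|_{80}^2+\|x_1\|_{40}\le\nu^{-1}\|g\|_{80}^2+\nu^{-1/2}\|g\|_{40}.$$
The resulting constant $K$ depends only on $\nu$. ∎

*Proof of Lemma 4.6.* Let $\psi$ be the standard Gaussian density on $\mathbb R^3$. If $(t,y,z)$ are the first three coordinates of $\boldsymbol\beta_i$, set
$$\tilde\gamma_i=\frac9{8br^6}\cdot\frac{yz\,\mathbf 1_{B_r}(t,y,z)}{\psi(t,y,z)}.$$
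For fixed $\mathbf u=(v,c,x,0)^\top$, the variables $\tilde\gamma_i\sigma(\boldsymbol\beta_i^\top\mathbf u)$ are i.i.d., and their mean is $\varphi_r(\mathbf u)$ by (3). On $B_r$ we have $1/\psi\le(2\pi e)^{3/2}<71$ and $\sigma(\boldsymbol\beta_i^\top\mathbf u)^2\le3L^2\|\mathbf u\|^2$. Also $\int_{B_r}y^2z^2=8r^6/9$. The variance of the average of these $M$ variables is therefore at most
$$\frac1M\Big(\frac9{8br^6}\Big)^2\cdot\frac{8r^6}9\cdot71\cdot3L^2\|\mathbf u\|^2\le\frac{240L^2\|\mathbf u\|^2}{b^2Mr^6}.$$
Set $\mathbf u=\mathbf u_N$ and average over the data. ∎

## D Proof of uniqueness and convergence

*Proof of Lemma 4.7.* The loss is quadratic in $\boldsymbol\gamma$, with Hessian
$$H_{ij}=M^{-2}\,\mathbb E_{\alpha,x}\big[\sigma(\boldsymbol\beta_i^\top\mathbf u_N)\,\sigma(\boldsymbol\beta_j^\top\mathbf u_N)\big].$$

**Part I. Uniqueness.** Almost surely, the equations $\beta_{i1}+\beta_{i2}y+\beta_{i3}z=0$ define $M$ distinct lines in the $(y,z)$-plane. We show that $H$ is then positive definite.

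Suppose $\boldsymbol\gamma^\top H\boldsymbol\gamma=0$. The prompt has a positive density on $\mathbb R^N$, so by continuity $\sum_i\gamma_i\sigma(\boldsymbol\beta_i^\top\mathbf u_N)=0$ for every prompt. For $yz\ne0$, the prompt $(0,\dots,0,\,my/z,\,my^2/z)$ has $\mathbf u_N=(my^2/z^2)(1,y,z,0)^\top$. Homogeneity and continuity give
$$\sum_i\gamma_i\,\sigma(\beta_{i1}+\beta_{i2}y+\beta_{i3}z)=0\qquad\text{on }\mathbb R^2.$$
Choose a point that lies on the $i$th line and on no other. All the other summands are differentiable there, so the $i$th is too. Since $b\ne0$, this forces $\gamma_i=0$.

**Part II. Convergence.** Each gradient step multiplies $\boldsymbol\gamma-\boldsymbol\gamma^*$ by $I-\lambda H$. On $A$ we have $\lambda\operatorname{tr}H\le2\lambda C_{\mathbf u}/M<2$. Since $H$ is positive definite, all eigenvalues of $I-\lambda H$ lie in $(-1,1)$, and convergence is geometric.

It remains to bound $\mathbb P(A^c)$. The variables $Y_i=\|\sigma(\boldsymbol\beta_i^\top\mathbf u_N)\|_2^2$ are i.i.d. For fixed $\mathbf u$, the variable $\sigma(\boldsymbol\beta_i^\top\mathbf u)$ has the law of $\|\mathbf u\|\sigma(g)$. Fubini's theorem gives $\mathbb EY_i\le C_{\mathbf u}$, and Minkowski's integral inequality gives $\mathbb EY_i^2\le C_\sigma C_{\mathbf u}^2$. Thus $\mathbb P(A^c)\le1/2$ by Markov's inequality, and $\mathbb P(A^c)\le C_\sigma/M$ by Chebyshev's inequality. ∎

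## E Notes on the formulation

**Nonlinearity is necessary.** If $b=0$, the output is a linear combination of $v_N$, $c_N$ and $x_N$. The symmetry $x\mapsto-x$ makes $v_N$ and $c_N$ orthogonal to $x_{N+1}$. Also $\mathbb E[x_Nx_{N+1}]=\mathbb E[\alpha s^2]=0$. The least possible risk is therefore $\mathbb Es^2>1$ for all $N$ and $M$, whereas the right side of (1) can be made arbitrarily close to $1$.

**An exceptional set of inner weights is necessary.** Fix $M$ and $\lambda>0$. As a function of $\boldsymbol\beta_1$, the entry $H_{11}$ is continuous, nonnegative, positively homogeneous of degree two, and not identically zero. Hence $\lambda H_{11}>2$ with positive probability. In that case $I-\lambda H$ has an eigenvalue below $-1$, and gradient descent diverges from every initialization outside an affine hyperplane. Bounded inputs would not prevent this.

**The auxiliary polynomial.** The original Theorem C.1 also mentions a polynomial of degree $p$ that approximates $\varphi$. It does not appear in the risk bound, and its accuracy is established there on the event $|v_N-\bar v|\le\bar v/3$, where $\bar v=\mathbb Ev_N$. For $p\ge2$, the geometric series gives
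$$h_p(\mathbf u):=\frac{cx}{\bar v}\sum_{j=0}^{p-2}\Big(1-\frac v{\bar v}\Big)^j,\qquad\varphi-h_p=\Big(1-\frac v{\bar v}\Big)^{p-1}\varphi.$$
On the same event the error is at most $3^{1-p}|\varphi|$, and $\|\varphi(\mathbf u_N)\|_2\le\nu^{-1/2}+1$ by Lemma 4.4. This proves that clause as well.
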